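# Momentum Across the World: Tight Delay Tolerance of Delayed Synchronous SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Synchronous SGD (DS-SGD) hides latency by applying each local gradient immediately and replacing it with the global average $d$ steps later. With $J$ workers and $N$ steps, its known nonconvex rate is $O(1/\sqrt{JN}+Jd^2/N)$, which gives linear speedup for delays up to $N^{1/4}J^{-3/4}$. We prove that **momentum squares the delay term**. With suitable hyperparameters, the existing momentum version of DS-SGD has rate $O(1/\sqrt{JN}+(Jd^2/N)^2)$ and tolerates delay $N^{3/8}J^{-5/8}$. One additional scalar coefficient raises the tolerance to $N^{1/2}J^{-5/6}$ and removes the need for uniform bounds on gradients or data heterogeneity. We extend both results to any number of momentum buffers and prove matching lower bounds for linear optimizers with constant coefficients. In particular, no constant stepsize achieves these gains without momentum.

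## 1. Introduction

When training data are spread over several continents, a message can take longer to arrive than several gradients take to compute. *Distributed Training Across the World* (Anonymous), hereafter DTAW, proposes DS-SGD to keep workers busy during that time. For smooth objectives with bounded stochastic gradients, its Theorem 3.1 and Corollary 3.1.1 give

$$\frac1N\sum_{n<N}\mathbb E\|\nabla f(\bar w_n)\|^2=O\Big(\frac1{\sqrt{JN}}+\frac{Jd^2}{N}\Big).$$

DTAW also defines a momentum version of the algorithm, but does not analyze it.

We show that momentum changes the order of the delay term. Progress depends on the total weight that a gradient eventually receives. Disagreement between workers depends only on the weight it receives before synchronization. These weights are equal in plain SGD, whereas momentum can make the second much smaller than the first.

Our contributions are as follows.

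- We replace $Jd^2/N$ by its square, for DTAW's own momentum algorithm and under its assumptions (Theorem 3.1).
- We give the rate for $q$ buffers under bounded heterogeneity, and introduce a *balanced* variant that needs no such bound (Theorem 3.2).
- We prove that these rates are optimal among constant-coefficient linear optimizers with $q$ buffers, with nonnegative and with arbitrary weights respectively (Theorem 4.1).

## 2. Background and Related Work

**Delayed averaging.** Zhu et al. (2021) analyze a periodic form of DS-SGD and obtain the same quadratic delay term. Maziane et al. (2026) and Zhou & Pu (2026) study other ways of overlapping local steps with communication.

**Periodic averaging.** For nonconvex Local SGD with period $d$ and bounded heterogeneity, the tuned bound of Koloskova et al. (2020) has delay term $(d/N)^{2/3}$. For local momentum SGD, Yu et al. (2019) prove linear speedup up to period $N^{1/4}J^{-3/4}$, the same as without momentum. To our knowledge these are the best previous orders for these algorithms under our assumptions. Lower bounds for convex Local SGD appear in Glasgow et al. (2022) and Patel et al. (2026).

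**Slow momentum.** The idea that slowly moving query points reduce disagreement appears in SLowcal-SGD for convex problems (Dahan & Levy, 2024). Iacob et al. (2025) use slow momenta for infrequent communication. Choosing $1-\beta$ proportional to the effective stepsize is familiar from Fatkhullin et al. (2023) and Cheng et al. (2024).

**Unrestricted algorithms.** Minibatching over the latency gives delay term $d/N$. This is optimal for zero-respecting methods under arbitrary heterogeneity (Patel et al., 2022; Tyurin & Richtárik, 2024). It is also attained by using only stale gradients (Stich & Karimireddy, 2020), or by global momentum with a separate server stepsize (Cheng et al., 2024). We do not improve on that limit.

These results leave a gap between $(d/N)^{2/3}$ and $d/N$. How much of it can be closed when each worker feeds its fresh gradients to an ordinary fixed optimizer, as in DS-SGD? Table 1 gives the answer.

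*Table 1. Delay tolerated at rate $O(1/\sqrt{JN})$, with $q$ and the problem constants fixed.*

| Optimizer | Uniform bound on | Tolerated delay |
|---|---|---|
| Previous: DS-SGD (DTAW; Zhu et al.) | gradients | $N^{1/4}J^{-3/4}$ |
| Previous: local momentum (Yu et al.) | heterogeneity | $N^{1/4}J^{-3/4}$ |
| One buffer | heterogeneity | $N^{3/8}J^{-5/8}$ |
| $q$ buffers | heterogeneity | $\sqrt{N/J}\,(JN)^{-1/(4q+4)}$ |
| One buffer, balanced | neither | $N^{1/2}J^{-5/6}$ |
| $q\ge1$ buffers, balanced | neither | $\sqrt{N/J}\,J^{-1/(2q+1)}$ |

## 3. Methodology

We minimize $f=\frac1J\sum_{j=1}^Jf_j$. At step $n$, worker $j$ samples a gradient $g_{n,j}$ of $f_j$ at its iterate $w_{n,j}$. A bar denotes an average over workers. The delay is an integer $d\ge1$.

A **linear optimizer with $q$ buffers** has the form

$$w_{n+1}=w_n-c_1g_n-a^\top u_n,\qquad u_{n+1}=Mu_n+bg_n,\qquad u_0=0. \tag{1}$$

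Here $u_n$ consists of $q$ model-sized vectors. The coefficients $c_1\in\mathbb R$, $a,b\in\mathbb R^q$ and $M\in\mathbb R^{q\times q}$ are constant, and $M$ has spectral radius at most one. SGD has $q=0$. Heavy-ball, Nesterov and quasi-hyperbolic momentum (Ma & Yarats, 2019) have $q=1$. Unrolling (1) gives

$$w_n=w_0-\sum_{k=1}^nc_kg_{n-k},\qquad c_{k+1}=c_k+a^\top M^{k-1}b.$$

We call the numbers $c_k$ the *weights*.

**Algorithm 1: DS-SGD with a linear optimizer**

> Start every worker at $w_0$ with zero buffers. For $n=0,1,\dots$, worker $j$ does the following.
>
> 1. Sample $g_{n,j}$ and send it to the other workers.
> 2. Apply (1) with $g_{n,j}$ to obtain $w_{n+1,j}$ and $u_{n+1,j}$.
> 3. If $n\ge d$, set $\delta=\bar g_{n-d}-g_{n-d,j}$. Subtract $c_{d+1}\delta$ from $w_{n+1,j}$ and add $M^db\,\delta$ to $u_{n+1,j}$.

The count $q$ excludes the queue of pending local gradients, which plain DS-SGD also keeps. By linearity, step 3 produces the state that the optimizer would have reached with $\bar g_{n-d}$ in place of $g_{n-d,j}$. Hence, with $d_n=\min\{n,d\}$,

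$$w_{n,j}=w_0-\sum_{k=d_n+1}^{n}c_k\bar g_{n-k}-\sum_{k=1}^{d_n}c_kg_{n-k,j}. \tag{2}$$

The weights $c_k=\eta$ give Algorithm 1 of DTAW. The heavy-ball weights

$$c_k=\gamma(1-\beta^k),\qquad \gamma=\eta/(1-\beta),$$

give its momentum version, Algorithm 3.

### 3.1. Theoretical Analysis

**Assumption 1 (Smoothness).** Each $\nabla f_j$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** Given the past, the gradients $g_{n,j}$ are independent across workers, have means $\nabla f_j(w_{n,j})$, and have variance at most $\sigma^2$.

DTAW also assumes

$$\mathbb E\|g_{n,j}\|^2\le G^2\quad\text{at every query point}. \tag{G}$$

Throughout, let $\mathcal G_N=\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla f(\bar w_n)\|^2$.

**Theorem 3.1.** *Suppose Assumptions 1–2 and (G) hold. For $\beta\in[0,1)$ and $0<L\gamma\le\frac{1-\beta}{1+2\beta}$, DS-SGD with heavy-ball momentum satisfies*

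$$\mathcal G_N\le\frac{2\Delta}{\gamma N}+\frac{2L\gamma\sigma^2}{J}+L^2G^2\gamma^2\Big(\sum_{k=1}^d(1-\beta^k)\Big)^2 .$$

**Corollary 3.1.1.** *If $N\ge9J$, the choices $\gamma=\frac{\sqrt J}{L\sqrt N}$ and $\beta=1-3\sqrt{J/N}$ give, for every $d$,*

$$\mathcal G_N\le\frac{2(L\Delta+\sigma^2)}{\sqrt{JN}}+9G^2\Big(\frac{Jd^2}{N}\Big)^2 .$$

The proofs are in Appendix A.1. At $\beta=0$, Theorem 3.1 recovers DTAW's theorem up to numerical constants. The corollary keeps DTAW's effective stepsize, and its hyperparameters do not depend on $d$. Its second term is $O(1/\sqrt{JN})$ whenever $d=O(N^{3/8}J^{-5/8})$.

### 3.2. DS-SGD with cascaded and balanced momentum

To reduce the early weights further, pass each gradient through $q$ moving averages, all initialized at zero:

$$m_n^{0}=g_n,\qquad m_n^{i}=\beta m_{n-1}^{i}+(1-\beta)m_n^{i-1}\quad(1\le i\le q),$$
$$w_{n+1}=w_n-\gamma m_n^{q}+\lambda g_n. \tag{3}$$

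This is an instance of (1). Let $X$ count the failures before the $q$-th success in independent trials with success probability $1-\beta$, and let $X=0$ if $q=0$. Then $m_n^q=\sum_{s=0}^n\Pr(X=s)g_{n-s}$, so

$$c_k=\gamma P_k-\lambda,\qquad P_k=\Pr(X<k).$$

We call (3) *balanced* if $\lambda=\frac\gamma d\sum_{k=1}^dP_k$, or equivalently $c_1+\dots+c_d=0$. A persistent offset in one worker's gradients then cancels from the last sum in (2). For $q=1$, this is quasi-hyperbolic momentum with a negative coefficient on the raw gradient.

For the unbalanced method we replace (G) by a weaker condition, which (G) implies with $\zeta=G$.

**Assumption 3 (Bounded heterogeneity).** For all $w$, $\frac1J\sum_j\|\nabla f_j(w)-\nabla f(w)\|^2\le\zeta^2$.

Let $\zeta_0^2$ be the value of the left side at the single point $w_0$. It is always finite.

**Theorem 3.2.** *Suppose Assumptions 1–2 hold. Let $0\le q\le d$, let $0<\theta:=33L\gamma d\le\frac12$, and set $\beta=1-6qL\gamma$. Consider either of two cases:*

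*(a) $\lambda=0$, Assumption 3 holds, and $\nu^2:=\sigma^2/d+\zeta^2$;*

*(b) $q\ge1$, the optimizer is balanced, and $\nu^2:=\sigma^2/d+\zeta_0^2d/N$.*

*Then Algorithm 1 with optimizer (3) satisfies*

$$\mathcal G_N\le\frac{4\Delta}{\gamma N}+\frac{3L\gamma\sigma^2}{J}+\theta^{2q+2}\nu^2 .$$

Define

$$r=\frac{L\Delta d}{N},\qquad \Psi_q(\nu)=r^{\frac{2q+2}{2q+3}}\,\nu^{\frac{2}{2q+3}}.$$

**Corollary 3.2.1.** *In either case, a suitable $\gamma$ gives*

$$\mathcal G_N\le7\sqrt{\frac{L\Delta\sigma^2}{JN}}+264\,r+133\,\Psi_q(\nu).$$

The proofs are in Appendix A.2. Requiring the last two terms to be $O(1/\sqrt{JN})$ gives Table 1.

**Comparison with unrestricted algorithms.** The constants do not depend on $q$. If $q\le d$ satisfies $2q+3\ge\ln(\nu^2/r)$, then $\Psi_q(\nu)\le er$, so logarithmically many buffers reach the minibatch rate. A single balanced buffer already gives the optimal exponent of $N$ in the tolerated delay.

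### 3.3. DS-SGD with periodic synchronization

The proofs of Theorems 3.1 and 3.2(a) use only (2), and allow any deterministic $d_n\le\min\{n,d\}$. They therefore cover synchronization with period $p$, with $d$ replaced by $d+p$.

With zero latency, this includes local momentum SGD that periodically averages both models and buffers. The number of communication rounds sufficient for linear speedup improves as follows.

| Data | Yu et al. (2019) | Corollary 3.2.1, $q=1$ |
|---|---|---|
| Heterogeneous | $(JN)^{3/4}$ | $(JN)^{5/8}$ |
| Identical ($\zeta=0$) | $J^{3/2}N^{1/2}$ | $J^{5/6}N^{1/2}$ |

## 4. Lower Bound

We return to Algorithm 1, where $d_n=\min\{n,d\}$. The optimizer's coefficients may depend on all problem parameters. The output may be any point in $w_0+\operatorname{span}\{g_{n,j}:n<N,\ j\le J\}$. This set contains all local iterates, their averages and their extrapolations.

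**Theorem 4.1.** *Let $J\ge2$ and $0\le q<d$, and fix any linear optimizer with $q$ buffers. Set $\nu^2=\sigma^2/d+\zeta^2$ if $c_1,\dots,c_d\ge0$, and $\nu^2=\sigma^2/d$ otherwise. There is an instance satisfying Assumptions 1–3 on which, with probability at least $1/2$, every permitted output $w$ has*

$$\|\nabla f(w)\|^2\ge c\,\min\{L\Delta,\ \nu^2,\ \Psi_q(\nu)\}.$$

*Here $c>0$ is universal. The instance also satisfies (G) with $G^2=\sigma^2+2\zeta^2+2L\Delta$.*

**Corollary 4.1.1.** *Let $J\ge2$ and $q<d$. Under Assumptions 1–3, the smallest worst-case value of $\mathcal G_N$ attainable with $q$ buffers is*

$$\Theta\Big(\min\Big\{L\Delta,\ \sqrt{\tfrac{L\Delta\sigma^2}{JN}}+\Psi_q(\nu)\Big\}\Big),$$

*with universal constants, in each of these settings:*

*(a) nonnegative weights, with $\nu^2=\sigma^2/d+\zeta^2\ge r$;*

*(b) arbitrary weights, with $q\ge1$, $\nu^2=\sigma^2/d$ and $d^2(L\Delta+\zeta^2)\le\sigma^2N$.*

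The proofs are in Appendix A.3. If the first $d$ weights are large, the workers scatter into a region where a descent direction is invisible. If they are small, having only $q$ buffers limits the growth of later weights, and the method is slow on a chain function.

For fixed positive problem constants, the new tolerances in Table 1 are thus optimal in their respective classes, the balanced ones within the range $d=O(\sqrt N)$. The unbalanced lower bound also holds under (G) for any given $G>0$: apply Theorem 4.1 with no noise, $\zeta=G/2$ and initial gap $\min\{\Delta,G^2/(4L)\}$. Taking $q=0$ shows that DTAW's tolerance $N^{1/4}J^{-3/4}$ cannot be improved by any constant stepsize without momentum.

## 5. Conclusion

Momentum polynomially increases the latency that DS-SGD can tolerate. Each buffer raises the delay term to one higher power, and balancing the early weights removes the persistent effect of heterogeneous data. The resulting rates are tight for constant-coefficient linear optimizers in the regimes of Corollary 4.1.1. Our lower bound does not cover time-varying coefficients, nonlinear optimizers or periodic synchronization, and we have not evaluated these hyperparameters experimentally.

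## References

Anonymous. Distributed training across the world. ICML submission.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023. arXiv:1912.02365.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Cheng, Z., Huang, X., Wu, P., and Yuan, K. Momentum benefits non-iid federated learning simply and provably. *ICLR*, 2024.

Dahan, T. and Levy, K. SLowcal-SGD: Slow query points improve Local-SGD for stochastic convex optimization. *NeurIPS*, 2024.

Fatkhullin, I., Tyurin, A., and Richtárik, P. Momentum provably improves error feedback! *NeurIPS*, 2023.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

Iacob, A., et al. MT-DAO: Multi-timescale distributed adaptive optimizers with local updates. Preprint, 2025.

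Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

Ma, J. and Yarats, D. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

Maziane, Y., Mahran, A., Maranjyan, A., and Richtárik, P. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

Patel, K. K., Wang, L., Woodworth, B., Bullins, B., and Srebro, N. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Patel, K. K., Islamov, R., Stich, S., Lucchi, A., Gorbunov, E., and Wang, L. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

Stich, S. and Karimireddy, S. P. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.

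Turán, P. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

Tyurin, A. and Richtárik, P. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

Yu, H., Jin, R., and Yang, S. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*, 2019.

Zhou, Y. and Pu, S. Accelerating decentralized optimization via overlapping local steps. arXiv:2601.01493, 2026.

Zhu, L., Lin, H., Lu, Y., Lin, Y., and Han, S. Delayed gradient averaging: Tolerate the communication latency for federated learning. *NeurIPS*, 2021.

## A. Supplementary material

For an array of random vectors, define the norm

$$[x]=\Big(\frac1{NJ}\sum_{n=0}^{N-1}\sum_{j=1}^J\mathbb E\|x_{n,j}\|^2\Big)^{1/2}.$$

A sequence without an index $j$ is treated as constant in $j$. By Assumptions 1–2 and induction, all iterates and gradients have finite second moments. We use three facts, in which the coefficients are deterministic and satisfy $|\kappa_{n,k}|\le\kappa_k$.

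- **(F1)** The triangle inequality gives $[\sum_{k=1}^n\kappa_{n,k}x_{n-k}]\le(\sum_k\kappa_k)[x]$.
- **(F2)** If the $x_n$ are martingale differences with $\frac1J\sum_j\mathbb E\|x_{n,j}\|^2\le\tau^2$, orthogonality bounds the same norm by $\tau(\sum_k\kappa_k^2)^{1/2}$.
- **(F3)** Centering, that is, subtracting the average over $j$, does not increase the norm.

Write

$$v_n=\frac1J\sum_j\nabla f_j(w_{n,j}),\qquad V=[v],\qquad E=[w-\bar w],\qquad s=\frac{\sigma}{\sqrt J}.$$

The vectors $\bar g_n-v_n$ are martingale differences with second moment at most $s^2$. Equation (2) gives

$$\bar w_n=w_0-\sum_{k=1}^nc_k\bar g_{n-k},\qquad w_{n,j}-\bar w_n=-\sum_{k=1}^{d_n}c_k(g_{n-k,j}-\bar g_{n-k}). \tag{4}$$

### A.1. Proof of Theorem 3.1

The following lemma uses the standard virtual-iterate technique (Yu et al., 2019; Stich & Karimireddy, 2020).

**Lemma A.1.** *Consider optimizer (3) with $0\le\lambda<\gamma$, and let $\mu=\mathbb EX$. Under Assumptions 1–2,*

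$$\mathcal G_N\le\frac{2\Delta}{(\gamma-\lambda)N}+2L\gamma s^2+L^2E^2-\big(1-L\gamma(1+3\mu)\big)V^2 .$$

*Proof.* Set $\gamma'=\gamma-\lambda$ and $z_n=w_0-\gamma'\sum_{i<n}\bar g_i$. By (4),

$$\bar w_n-z_n=\gamma\sum_{k=1}^n(1-P_k)\bar g_{n-k}.$$

We have $\sum_{k\ge1}(1-P_k)^2\le\sum_{k\ge1}(1-P_k)=\mu$. Splitting $\bar g=v+(\bar g-v)$ and applying (F1) and (F2) gives

$$[\bar w-z]\le\gamma\mu V+\gamma\sqrt\mu\,s. \tag{5}$$

Smoothness and unbiasedness give

$$\mathbb Ef(z_{n+1})\le\mathbb Ef(z_n)-\gamma'\,\mathbb E\langle\nabla f(z_n),v_n\rangle+\frac{L\gamma'^2}{2}\big(\mathbb E\|v_n\|^2+s^2\big).$$

Summing over $n$ and using $\gamma'\le\gamma$,

$$\frac2N\sum_{n<N}\mathbb E\langle\nabla f(z_n),v_n\rangle\le\frac{2\Delta}{\gamma'N}+L\gamma(V^2+s^2). \tag{6}$$

Pointwise, smoothness and the polarization identity give

$$2\langle\nabla f(z_n),v_n\rangle\ge\|\nabla f(\bar w_n)\|^2+\|v_n\|^2-\|\nabla f(\bar w_n)-v_n\|^2-2L\|\bar w_n-z_n\|\,\|v_n\|.$$

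Jensen's inequality gives $[\nabla f(\bar w)-v]\le LE$. By Cauchy–Schwarz, the left side of (6) is therefore at least

$$\mathcal G_N+V^2-L^2E^2-2L[\bar w-z]V.$$

Finally, (5) and $2\sqrt\mu\,sV\le\mu V^2+s^2$ give $2L[\bar w-z]V\le3L\gamma\mu V^2+L\gamma s^2$. Rearranging proves the lemma. □

*Proof of Theorem 3.1.* Take $q=1$ and $\lambda=0$. Then $\mu=\beta/(1-\beta)$, and the stepsize condition says that $L\gamma(1+3\mu)\le1$. By (F3) and (G), $[g-\bar g]\le G$. Thus (4) and (F1) give $E\le G\gamma\sum_{k\le d}(1-\beta^k)$. Substitute this into Lemma A.1. □

*Proof of Corollary 3.1.1.* Here $L\gamma=(1-\beta)/3$, so the theorem applies. Since $1-\beta^k\le k(1-\beta)$,

$$L\gamma\sum_{k\le d}(1-\beta^k)\le L\gamma(1-\beta)d^2=3Jd^2/N.\qquad\square$$

### A.2. Proof of Theorem 3.2

*Step 1: the weights.* Suppose $q\ge1$. The event $X<k$ requires $q$ successes among the first $k+q-1$ trials. For $k,q\le d$, a union bound gives

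$$P_k\le\binom{k+q-1}{q}(1-\beta)^q\le\Big(\frac{2ed}{q}\Big)^q(6qL\gamma)^q\le\theta^q.$$

The bound $P_k\le\theta^q$ also holds for $q=0$. In both cases of the theorem, it follows that $|c_k|\le\gamma\theta^q$ for $k\le d$ and that $\lambda\le\gamma/2$.

For $q\ge1$ we have $\mu=q\beta/(1-\beta)$, so $1+3\mu\le3q/(1-\beta)=1/(2L\gamma)$. For $q=0$ we have $\mu=0$ and $L\gamma\le1/2$. Lemma A.1 therefore gives

$$\mathcal G_N\le\frac{4\Delta}{\gamma N}+2L\gamma s^2+L^2E^2-\tfrac12V^2. \tag{7}$$

*Step 2: disagreement.* Define

$$\rho=L\gamma d\,\theta^q=\frac{\theta^{q+1}}{33},\qquad h_{n,j}=\nabla f_j(\bar w_n)-\nabla f(\bar w_n),\qquad H_{n,j}=\sum_{k=1}^{d_n}c_kh_{n-k,j}.$$

The difference $g_{n,j}-\bar g_n$ is the sum of three terms: the centered noise, the centered version of $\nabla f_j(w_{n,j})-\nabla f_j(\bar w_n)$, and $h_{n,j}$. Applying (F1)–(F3) to (4) gives

$$LE\le\rho\sigma/\sqrt d+\rho LE+L[H].$$

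Since $\rho\le1/2$,

$$LE\le2\rho\sigma/\sqrt d+2L[H]. \tag{8}$$

*Step 3: case (a).* Assumption 3 and (F1) give $L[H]\le\rho\zeta$. Hence $L^2E^2\le8\rho^2\nu^2\le\theta^{2q+2}\nu^2$, and (7) proves the claim.

*Step 4: case (b).* For $n<0$, set $\bar g_n=0$, $\bar w_n=w_0$ and $h_{n,j}=h_{0,j}$. Because $\sum_{k\le d}c_k=0$,

$$H_{n,j}=\sum_{k=1}^dc_k(h_{n-k,j}-h_{n,j})-\Big(\sum_{n<k\le d}c_k\Big)h_{0,j}. \tag{9}$$

The last term vanishes for $n\ge d$, so its norm is at most $(\rho/L)\zeta_0\sqrt{d/N}$.

With $c_0=0$, we have $\sum_{l\ge0}|c_{l+1}-c_l|\le\gamma+\lambda\le2\gamma$ and

$$\bar w_n-\bar w_{n-k}=-\sum_{l\ge0}(c_{l+1}-c_l)\sum_{i=1}^k\bar g_{n-l-i}.$$

By (F1) and (F2), each inner sum, viewed as a sequence in $n$, has norm at most $kV+\sqrt k\,s$. For $k\le d$, smoothness, (F3) and $L\gamma d\le1/4$ now give

$$[h_{\cdot-k}-h]\le2L\gamma(dV+\sqrt d\,s)\le V+\sqrt{L\gamma}\,s.$$

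Substituting into (9) and then (8) yields $LE\le2\rho(\sqrt2\,\nu+V+\sqrt{L\gamma}\,s)$. Therefore

$$L^2E^2\le12\rho^2(2\nu^2+V^2+L\gamma s^2)\le\theta^{2q+2}\nu^2+\tfrac12V^2+L\gamma s^2.$$

Together with (7), this proves the theorem. □

*Proof of Corollary 3.2.1.* Take

$$\gamma=\min\Big\{\sqrt{\frac{\Delta J}{LN\sigma^2}},\ \frac1{66Ld},\ \frac{(r/\nu^2)^{1/(2q+3)}}{33Ld}\Big\},$$

omitting any entry that divides by zero. Write $\varepsilon_0=\sqrt{L\Delta\sigma^2/(JN)}$. The three terms in Theorem 3.2 are at most $4\varepsilon_0+264r+132\Psi_q(\nu)$, $3\varepsilon_0$ and $\Psi_q(\nu)$, respectively. □

### A.3. Proof of Theorem 4.1

Let $S(t)=\sum_{k=1}^t|c_k|$. The first lemma is a discrete relative of Turán's inequality for exponential sums (Turán, 1984).

**Lemma A.2.** *For a linear optimizer with $q<d$ buffers and every integer $t\ge d$,*

$$S(t)\le(17t/d)^{q+1}S(d).$$

*Proof.* The formal power series $C(z)=\sum_{k\ge1}c_kz^{k-1}$ satisfies

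$$(1-z)C(z)=c_1+z\,a^\top(I-zM)^{-1}b.$$

By Cramer's rule, $C(z)=P(z)/\prod_{i=0}^q(1-\tau_iz)$ with $\deg P\le q$. Here $\tau_0=1$ and the other $\tau_i$ are the eigenvalues of $M$, so all $|\tau_i|\le1$.

Set $B=\lfloor d/(q+1)\rfloor\ge d/(2q+2)$ and $Q(z)=\prod_{i=0}^q(1-\tau_i^Bz^B)$. Since $1-\tau_iz$ divides $1-\tau_i^Bz^B$, the product $R=CQ$ is a polynomial of degree at most

$$q+(q+1)(B-1)\le d-1.$$

Its coefficients therefore involve only $c_1,\dots,c_d$, and their absolute values sum to at most $2^{q+1}S(d)$.

The coefficients of $1/Q$ are dominated in absolute value by those of $(1-z^B)^{-q-1}$. Put $I=\lfloor(t-1)/B\rfloor\le2(q+1)t/d$. The dominating coefficients of degree below $t$ sum to

$$\binom{I+q+1}{q+1}\le\Big(\frac{e(I+q+1)}{q+1}\Big)^{q+1}\le(3et/d)^{q+1}.$$

The claim follows from $C=R/Q$ and $6e<17$. □

**Lemma A.3.** *There is a universal $K\ge4$ such that, for every $m$, some smooth function $\Phi(x_1,x_2,y)$ on $\mathbb R^2\times\mathbb R^m$, radial in $y$, has these properties:*

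1. *$\|\nabla\Phi\|\le K$, $\|\nabla^2\Phi\|\le K$ and $\Phi(0)-\inf\Phi\le K$.*
2. *$\partial_{x_2}\Phi=0$ whenever $|x_1|\le1/2$ or $\|y\|\ge1$.*
3. *$\|\nabla\Phi\|\ge1$ whenever $x_2=0$.*

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. Set $\kappa=\sqrt5(1+2\|\psi'\|_\infty)$ and

$$\Phi=2\big(1-\psi(\|y\|)\big)\big(\sin x_1+\psi(x_1)\sin x_2\big)+\kappa\sqrt{1+\|y\|^2}.$$

The Hessian of $\psi(\|y\|)$ has eigenvalues $\psi''(\|y\|)$ and $\psi'(\|y\|)/\|y\|$, and it vanishes near zero. Thus the first two derivatives of $\Phi$ are bounded independently of $m$. Also $\Phi(0)-\inf\Phi\le4$. This proves property 1, and property 2 is immediate.

For property 3, let $x_2=0$.

- If $\|y\|\ge\frac12$, the radial derivative is at least $\kappa/\sqrt5-2\|\psi'\|_\infty=1$.
- If $\|y\|<\frac12$ and $|x_1|\le1$, then $\partial_{x_1}\Phi=2\cos x_1>1$.
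- If $\|y\|<\frac12$ and $|x_1|>1$, then $\partial_{x_2}\Phi=2$. □

We also use the chain function of Carmon et al. (2020).

**Lemma A.4** (Arjevani et al., 2023, Lemma 2). *For each $T\ge1$ there is $F_T:\mathbb R^T\to\mathbb R$ with $152$-Lipschitz gradient, $F_T(0)-\inf F_T\le12T$ and $\|\nabla F_T\|_\infty\le23$. If $|x_l|\le1/2$ for all $l\ge i$, then $\nabla F_T(x)$ is supported on the first $i$ coordinates. If $x_T=0$, then $\|\nabla F_T(x)\|>1$.*

*Proof of Theorem 4.1.* Translate so that $w_0=0$, and assume $\nu>0$, since otherwise the claim is trivial. Let $\omega=\max\{\sigma/\sqrt d,\zeta\}$ if $c_1,\dots,c_d\ge0$, and $\omega=\sigma/\sqrt d$ otherwise. Then $\omega^2\ge\nu^2/2$. Set

$$\epsilon^2=c_*\min\{L\Delta,\omega^2,\Psi_q(\omega)\},\qquad c_*=\min\Big\{\frac1{17\cdot3648},\frac1{64K^2}\Big\}.$$

In particular, $K\epsilon\le\omega/8$ and $K^2\epsilon^2\le L\Delta$. It suffices to show that, with probability at least $1/2$, every permitted output has gradient norm at least $\epsilon$.

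**Case 1: $LS(d)\ge4K\epsilon/\omega$.** Set $\ell=K\epsilon/L$ and $f(w)=\epsilon\ell\,\Phi(w/\ell)$. This function is $L$-smooth, has gradient norm at most $K\epsilon$, and has initial gap at most $\Delta$. We construct local objectives and oracles for which, with probability at least $1/2$,

$$\|y_{n,j}\|\ge\frac\omega4S(d_n)\qquad\text{for all }n<N\text{ and all }j. \tag{10}$$

*Noise construction ($\omega=\sigma/\sqrt d$).* Take $f_j=f$. Add independent noise $\xi_{n,j}\sim\mathcal N(0,\sigma^2I_m/m)$ to the $y$-component of each gradient. By (2),

$$y_{n,j}=Y_n-Z_{n,j}-\sum_{k\le d_n}c_k\nabla_yf(w_{n-k,j}),\qquad Z_{n,j}=\sum_{k\le d_n}c_k\xi_{n-k,j}.$$

The synchronized part $Y_n$ depends only on noise from steps before $n-d_n$, so it is independent of $Z_{n,j}$. Condition on $Y_n$ and project onto a hyperplane orthogonal to it. This shows that $\|Y_n-Z_{n,j}\|^2$ is at least a variable distributed as

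$$\sigma^2\Big(\sum_{k\le d_n}c_k^2\Big)\frac{\chi^2_{m-1}}m.$$

Choose $m$ so large that $\Pr(\chi^2_{m-1}<m/4)\le1/(2NJ)$. By a union bound and Cauchy–Schwarz, with probability at least $1/2$ all pairs $(n,j)$ satisfy

$$\|Y_n-Z_{n,j}\|\ge\frac\sigma2\Big(\sum_{k\le d_n}c_k^2\Big)^{1/2}\ge\frac\omega2S(d_n).$$

The remaining sum has norm at most $K\epsilon S(d_n)\le\omega S(d_n)/8$. This proves (10). The oracle's second moment is at most $\sigma^2+L\Delta$.

*Heterogeneity construction ($\omega=\zeta>\sigma/\sqrt d$).* Here $c_1,\dots,c_d\ge0$. Take $m=2$, exact gradients, and

$$f_j=f+\zeta\langle e_j,y\rangle,\qquad e_j=\big(\cos(2\pi j/J),\sin(2\pi j/J)\big).$$

Since $\sum_je_j=0$, these objectives average to $f$ and satisfy Assumption 3. By induction and radial symmetry, all workers have the same $x$-coordinates, and $y_{n,j}$ is a multiple of $e_j$ with a coefficient independent of $j$. The $y$-gradients are then $\alpha_ne_j$ with $\alpha_n\ge\zeta-K\epsilon$, and they average to zero. Equation (2) gives

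$$y_{n,j}=-\Big(\sum_{k\le d_n}c_k\alpha_{n-k}\Big)e_j,$$

which proves (10). Squared gradient norms are at most $2\zeta^2+2L\Delta$.

*Conclusion of Case 1.* Assume (10) holds, and fix $n<N$ and $j$. If $S(d_n)\ge4\ell/\omega$, then $\|y_{n,j}\|\ge\ell$. Otherwise $n<d$, because $S(d)\ge4\ell/\omega$. The $x_1$-coordinate of $w_{n,j}$ then has absolute value at most

$$K\epsilon S(n)\le4K\epsilon\ell/\omega\le\ell/2.$$

In either situation, property 2 of Lemma A.3 shows that $g_{n,j}$ has zero $x_2$-coordinate. Every permitted output therefore has $x_2=0$, and property 3 gives gradient norm at least $\epsilon$.

**Case 2: $LS(d)<4K\epsilon/\omega$.** Set $t=\lfloor3648N\epsilon^2/(L\Delta)\rfloor$. We first show that $LS(t)\le1$. If $t\le d$, this follows from $4K\epsilon/\omega\le1/2$. If $t>d$, note that $t/d\le3648\epsilon^2/r$ and $\epsilon^{2q+3}\le c_*^{q+3/2}r^{q+1}\omega$. Lemma A.2 then gives

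$$LS(t)\le\Big(\frac{17\cdot3648\,\epsilon^2}{r}\Big)^{q+1}\frac{4K\epsilon}{\omega}\le(17\cdot3648\,c_*)^{q+1}\,4K\sqrt{c_*}\le1.$$

Give every worker exact gradients of

$$f(w)=\epsilon\ell F_T(w/\ell),\qquad \ell=\frac{152\epsilon}L,\qquad T=\Big\lfloor\frac{L\Delta}{1824\epsilon^2}\Big\rfloor.$$

This function is $L$-smooth and has initial gap at most $\Delta$. It also satisfies $\|\nabla f\|^2\le529\epsilon^2T\le L\Delta$. All workers follow the same trajectory.

We claim that gradients at steps $n<i(t+1)$ are supported on the first $i$ coordinates. This is vacuous for $i=0$. Suppose it holds for $i-1$, and let $n<i(t+1)$. Only the $t$ most recent gradients can contribute to a coordinate $l\ge i$ of $w_n$. Each such coordinate thus has absolute value at most $23\epsilon S(t)\le\ell/2$, and Lemma A.4 completes the induction.

Since $L\Delta/(1824\epsilon^2)\ge4$, we have $T-1\ge L\Delta/(3648\epsilon^2)$. Hence $(T-1)(t+1)\ge N$. All computed gradients, and so all permitted outputs, have last coordinate zero. Lemma A.4 gives gradient norm at least $\epsilon$. □

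*Proof of Corollary 4.1.1.* In both settings $r\le\nu^2$, so $r\le\Psi_q(\nu)\le\nu^2$. In setting (b), also $\zeta_0^2d/N\le\sigma^2/d$. The upper bound follows from Corollary 3.2.1, or from the zero optimizer, for which $\mathcal G_N=\|\nabla f(w_0)\|^2\le2L\Delta$.

Theorem 4.1 gives the lower bound $\Omega(\min\{L\Delta,\Psi_q(\nu)\})$. For the statistical term we use Theorem 3 of Arjevani et al. (2023). It states that, for $\epsilon\le c'\sqrt{L\Delta}$ with $c'$ universal, every randomized algorithm needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients in the worst case to reach $\mathbb E\|\nabla f\|\le\epsilon$. Give all workers the same function and oracle. Algorithm 1 followed by returning a uniformly random $\bar w_n$ uses at most $JN$ queries. Thus, in the worst case,

$$\mathcal G_N=\Omega\Big(\min\Big\{L\Delta,\sqrt{L\Delta\sigma^2/(JN)}\Big\}\Big).$$

Taking the larger of the two lower bounds proves the corollary. □
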